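# Online Stochastic Gradient Descent Learns Ground Truth Weights with $n\cdot\min(m,p)$ States, and No Algorithm Can Use Fewer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input-output data determine the weight matrices of a linear dynamical system only up to a change of basis. Ground truth weights are therefore defined by a convention, such as the Brunovsky form, which spends $nm$ states on a system of order $n$ with $m$ inputs and $p$ outputs. This work determines how many states a convention needs for its weights to be learnable from a single noisy trajectory, uniformly over compact classes of systems. The answer is exactly $n\min(m,p)$. With that many states, online stochastic gradient descent (SGD) learns the weights of every stable system of order $n$. With fewer, no convention and no algorithm achieve worst-case success probability above $1/2$, however long the trajectory. Apart from a few small cases, we find the best success probability for every number of states up to an absolute constant; for complex systems we find it exactly. We also answer a question of Reyhanian and Haupt on periodic and Markov jump systems. Period $\ell$ requires exactly $n\ell\min(m,p)$ states. A jump system with $s$ modes requires $ns\min(m,p)+(s-1)\binom n2$ states, exactly over $\mathbb C$ and up to a factor $1-\mathcal O(\log n/n)$ over $\mathbb R$.

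## 1 Introduction

Suppose that we observe one trajectory of inputs $u_t\in\mathbb R^m$ and outputs $y_t\in\mathbb R^p$ of the system

$$h_{t+1}=Ah_t+Bu_t,\qquad y_t=Ch_t+Du_t+\zeta_t, \tag{1}$$

where the state $h_t\in\mathbb R^n$ is hidden and $\zeta_t$ is noise. Most guarantees for estimating $(A,B,C,D)$ hold up to an unknown change of basis, which may depend on the data. Two accurate estimates can then be far apart, and their average need not describe the system at all.

Reyhanian and Haupt [1] ask for more: an online algorithm should converge to fixed *ground truth* weights. Like Hardt, Ma and Recht [2], they fix the weights by the Brunovsky form. Every system of order $n$ can be written in that form, but with $nm$ states. They leave the extension to periodic and Markov jump systems open.

Some enlargement of the state is necessary. For a unit vector $v\in\mathbb R^2$, the system $y_t=vv^\top u_{t-1}$ has weights $(B,C)=(v^\top,v)$. Rotating $v$ to $-v$ returns to the same system with the opposite weights. Any choice of weights with one state must therefore jump somewhere, and noisy data cannot tell on which side of the jump a nearby system lies. This paper finds how many states remove the difficulty, and what can be done with fewer.

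### 1.1 Relevant Work

**Learning linear dynamical systems.** The Ho–Kalman method [3] and its finite-sample analyses [4, 5, 6] recover weights with $n$ states up to similarity. The same qualification applies to recent results on recovering latent states [7]. Canonical forms remove the ambiguity in [1, 2] and in Bayesian identification [8]. These works do not bound the necessary number of states from below.

**Canonical forms.** The closest earlier result is the theorem of Hazewinkel and Kalman [9, 10]: a continuous canonical form with exactly $n$ states exists if and only if $\min(m,p)=1$. The topology of the underlying spaces is studied further in [11, 12], and estimation in local charts is treated in [13]. The link between the size of a realization and the number of generators of its state module comes from systems over rings [14]. Bounding numbers of generators by characteristic classes goes back to Swan [15]. We are not aware of an earlier determination of the thresholds or success probabilities below.

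**Topological methods.** We borrow the cup-product argument of Schwarz and Smale [16, 17], and the passage from success probabilities to short lists used in replicable learning [18]. Our construction for jump systems uses a dimension count for nilpotent tuples that is familiar from punctual noncommutative Hilbert schemes [19]. The matching lower bound follows the divisibility method of Atiyah and Hirzebruch [20].

**Table 1.** Numbers of states for ground truth weights, with $r=\min(m,p)$.

| Paper | Systems | Sufficient | Necessary |
|---|---|---|---|
| [9, 10] | time-invariant | $n$ if $r=1$ | $n+1$ if $r\ge2$ (for continuity) |
| [1, 2] | time-invariant, Brunovsky form | $nm$ | – |
| This paper | time-invariant | $nr$ | $nr$ |
| This paper | period $\ell$ | $n\ell r$ | $n\ell r$ |
| This paper | $s$ modes, complex | $K=nsr+(s-1)\binom n2$ | $K$ |
| This paper | $s$ modes, real | $K$ | $(1-\mathcal O(\frac{\log n}{n}))K$ |

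### 1.2 Summary of Contributions

We give an online SGD algorithm with $nr$ states that converges linearly, up to a noise floor, to the ground truth weights of any stable system of order $n$ (Theorem 1). With fewer states, every learner that depends continuously on its data has $\mathcal H_\infty$ error no better than the zero system on some perfectly conditioned target (Theorem 2). In particular, the Brunovsky form has optimal size when $m\le p$.

We then allow arbitrary conventions and arbitrary randomized algorithms. Below the threshold, the best worst-case success probability is proportional to one plus the number of extra states (Theorem 3). For a randomly drawn system, each extra state improves the optimal failure probability by a factor of order exactly $N^{-1/2}$, where $N$ is the trajectory length (Theorem 4).

Finally, we find the thresholds for Markov jump and periodic systems (Theorems 5 and 6). For jump systems the threshold is quadratic in the order, even with one input and one output.

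## 2 Problem Setup

**Notation.** We write $\|X\|_2$, $\|X\|_F$, $X^+$ and $\sigma_n(X)$ for the spectral norm, Frobenius norm, pseudo-inverse and $n$th singular value. Tuples of matrices carry the Frobenius norm.

**Setup.** We treat time-invariant and jump systems together:

$$h_{t+1}=A_{\omega_t}h_t+B_{\omega_t}u_t,\qquad y_t=C_{\omega_t}h_t+D_{\omega_t}u_t+\zeta_t,\qquad h_0=0. \tag{2}$$

The observed mode $\omega_t\in\{1,\dots,s\}$ is a fixed Markov chain with positive transition probabilities, and $s=1$ gives (1). The vectors $u_t\sim\mathcal N(0,I)$ and $\zeta_t\sim\mathcal N(0,\sigma^2I)$, with $\sigma>0$, are independent of one another and of the modes.

Let $B=[B_1\ \cdots\ B_s]$, and let $C$ and $D$ stack the $C_a$ and $D_a$. For a word $w$, put $A_w=A_{w_1}\cdots A_{w_{|w|}}$. A *system* $G$ is the collection of Markov parameters $D$ and $CA_wB$. Its *order* is the least number of states that realizes it. It is *stable* if the $A_a$ of a minimal realization have joint spectral radius less than one; for $s=1$ this means $\rho(A)<1$. Let $\mathcal M$ be the set of stable systems of order $n$.

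For a minimal realization, let $R$ be the block row $[A_wB]_{|w|<n}$ and $O$ the block column $[CA_w]_{|w|<n}$. The Hankel matrices are

$$H=OR,\qquad H_a=OA_aR .$$

Their entries belong to the finite list $\Theta=(D,(CA_wB)_{|w|\le 2n-1})$.

We use the following standard facts [13, 21]. The matrices $O$, $R$ and $H$ have rank $n$. The map $G\mapsto\Theta$ identifies $\mathcal M$ with a smooth submanifold of Euclidean space. Near each point of $\mathcal M$, a minimal realization can be chosen smoothly.

**Definition 1.** A *convention with $k$ states* is any map $W$ that assigns to each $G\in\mathcal M$ weights with $k$ states realizing $G$. We call $W(G)$ the ground truth weights. No continuity or boundedness is assumed.

**Definition 2.** For $k\ge n$, the *best success probability* is

$$\mathsf P(k)=\sup_{W}\ \inf_{\mathcal K,\ \epsilon>0}\ \sup_{N,\ \hat W}\ \inf_{G\in\mathcal K}\ \Pr\nolimits_G\big(\|\hat W-W(G)\|_F\le\epsilon\big).$$

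Here $W$ ranges over conventions with $k$ states, $\mathcal K$ over compact subsets of $\mathcal M$, and $\hat W$ over randomized estimators that see one trajectory of length $N$.

Thus $\mathsf P(k)=1$ is necessary for any high-probability sample complexity bound on ground truth weights whose constants depend only on the gain, stability margin and conditioning of the system. Throughout,

$$r=\min(m,p),\qquad K=nsr+(s-1)\binom n2 .$$

All of our conventions come from one formula, which is the Ho–Kalman formula without a choice of singular vectors. Note that $OB$ and $CR$ are the first block column and block row of $H$.

**Lemma 1.** *Let $S$ have $k$ columns, and suppose that $HS$ has rank $n$. Then the weights $\Phi(G,S)$ given by*

$$A_a^\circ=(HS)^+H_aS,\qquad B^\circ=(HS)^+(OB),\qquad C^\circ=(CR)S,\qquad D^\circ=D$$

*realize $G$ with $k$ states and depend smoothly on $(G,S)$.*

Transposing all weights exchanges $m$ and $p$. When constructing conventions we may therefore assume $m\le p$.

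## 3 Online SGD and Recovery of Weight Matrices

Let $s=1$ and $m\le p$. Then $H$ has $nm=K$ columns, and $W^\circ(G)=\Phi(G,I)$ is a convention with $K$ states.

Put $x_t=[u_t^\top\ \cdots\ u_{t-2n}^\top]^\top$. The regression loss $\frac12\mathbb E\|y_t-\hat\Theta x_t\|_2^2$ has gradient $\hat\Theta-\mathbb E[y_tx_t^\top]=\hat\Theta-\Theta$. We use the stochastic gradient of [1], with $x_tx_t^\top$ replaced by its known mean.

Given $\alpha>0$, let $\varphi(x)=x/\max(x^2,\alpha^2)$. For a singular value decomposition $X=U\Sigma V^\top$, put $X^{+\alpha}=V\varphi(\Sigma)U^\top$.

> **Algorithm 1: Online SGD for the weights**
>
> **Input:** learning rates $\eta_\tau$, threshold $\alpha$, any initial $\hat\Theta_0$.
>
> For $\tau=1,2,\dots$, with $t=\tau+2n$:
>
> 1. Set $\hat\Theta_\tau=\hat\Theta_{\tau-1}-\eta_\tau(\hat\Theta_{\tau-1}-y_tx_t^\top)$.
> 2. Read $\hat H$, $\hat H_1$, $\widehat{OB}$, $\widehat{CR}$ and $\hat D$ from $\hat\Theta_\tau$.
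> 3. Output $\hat W_\tau=(\hat H^{+\alpha}\hat H_1,\ \hat H^{+\alpha}\widehat{OB},\ \widehat{CR},\ \hat D)$.

**Theorem 1.** *Let $G\in\mathcal M$, $\alpha\le\sigma_n(H)$ and $\gamma^2=\|G\|_{\mathcal H_\infty}^2+\sigma^2$. For a constant learning rate $\eta\in(0,1]$,*

$$\mathbb E\|\hat W_\tau-W^\circ(G)\|_F^2\le\Big(1+\frac{8n\gamma^2}{\alpha^4}\Big)\Big[(1-\eta)^{2\tau}\|\hat\Theta_0-\Theta\|_F^2+2mp(2n+1)\gamma^2\eta\Big].$$

*For $\eta_\tau=1/\tau$, the bracket can be replaced by $2mp(2n+1)\gamma^2/\tau$.*

There is no truncation error, and only $2n+1$ Markov parameters are stored, however close $\rho(A)$ is to one.

## 4 Learning with Fewer States

### 4.1 Gradient Methods

For unit vectors $v_1,\dots,v_n\in\mathbb R^r$, consider the lossless filters [22]

$$G_v(z)=\prod_{i=n}^{1}\big(I-v_iv_i^\top+z^{-1}v_iv_i^\top\big), \tag{3}$$

padded with zeros to size $p\times m$. Call this family $\mathcal F$. Each member has order $n$, spectral radius zero, $\mathcal H_\infty$ norm one, and all $n$ Hankel singular values equal to one.

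**Theorem 2.** *Let $k<nr$. For every continuous map from $\mathcal F$ to weights with $k$ states, there is $G\in\mathcal F$ at which the Hankel matrix $\hat H$ of the returned weights satisfies $\|\hat H-H\|_2\ge1$. In particular, $\|\hat G-G\|_{\mathcal H_\infty}\ge\|G\|_{\mathcal H_\infty}$.*

Once the inputs, noise and random seeds are fixed, the output of finitely many SGD steps on a smooth loss is such a map. For gradient flow, a single system defeats the method at all times.

**Corollary 1.** *Let $k<nr$ and $T\ge2n-2$. Fix any smooth parameterization of weights with $k$ states by a Euclidean space, and any initial point. There is $G\in\mathcal F$ for which gradient flow on $\sum_{j=0}^T\|\hat C\hat A^j\hat B-CA^jB\|_F^2$ never reduces the loss below $1/n$.*

### 4.2 Arbitrary Algorithms

Branching and randomization can produce an accurate realization with $n$ states. Our main theorem shows how rarely they can produce the ground truth one.

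**Theorem 3.** *Let $s\ge1$ and $k\ge n$.*

*(a) We have*

$$\mathsf P(k)\ge\Big\lceil\frac{K-n+1}{k-n+1}\Big\rceil^{-1}.$$

*If $k\ge K$, there is a smooth convention whose weights are learned with error $\mathcal O(N^{-1/2})$ in probability, uniformly on compact sets.*

*(b) If $s=1$ and $k<K=nr$, then $\mathsf P(k)\le\frac12$.*

*(c) If $n\ge4$, and $r\ge3$ or $s\ge2$, then*

$$\mathsf P(k)\le15\,\frac{k-n+1}{K-n+1}.$$

*(d) For systems with complex weights and signals, equality holds in (a) for all $n,m,p,s$ and $k$.*

For example, take a time-invariant system with $n\ge4$ and $r\ge3$, and use the minimal number of states. The best worst-case probability of returning the ground truth is then of order $1/(nr)$, whatever the amount of data.

### 4.3 Random Systems

The bad system in Theorem 3 may depend on $N$, so pointwise consistency is not excluded. The next result measures how common bad systems are. Let $s=1$, and draw $G$ from a density $\pi$ on $\mathcal M$. Assume that $\pi$ is bounded, compactly supported, and bounded away from zero near $\mathcal F$.

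**Theorem 4.** *Let $n\le k<nr$.*

*(a) For every measurable convention with $k$ states that is bounded on the support of $\pi$, there are $\epsilon,\kappa>0$ such that, for all $N$ and all estimators,*

$$\Pr\big(\|\hat W-W(G)\|_F>\epsilon\big)\ge\kappa N^{-(k-n+1)/2}.$$

*(b) For some such convention and some estimator, this probability is $\mathcal O(N^{-(k-n+1)/2})$ for every fixed $\epsilon>0$.*

When $r\ge2$, the average mean squared error of every such convention with $n$ states is therefore at least of order $N^{-1/2}$. Algorithm 1 attains order $N^{-1}$.

## 5 Markov Jump and Periodic Systems

By Theorem 3(a) and (d), the threshold for complex jump systems is exactly $K$. For real systems, $K$ states suffice, and almost as many are necessary.

**Theorem 5.** *There is an absolute constant $\kappa$ with the following property. If $s\ge2$, $n\ge2$ and*

$$n\le k<\Big(1-\kappa\frac{\log n}{n}\Big)K,$$

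*then $\mathsf P(k)\le\frac12$, and no continuous convention with $k$ states exists.*

Now let the weights in (1) depend on $t\bmod\ell$, with $\rho(A_{\ell-1}\cdots A_0)<1$. At phase $i$, let $R_i$ map the last $n\ell$ inputs to the state, and let $O_i$ map the state to the next $n\ell$ outputs. We consider systems with $n$ states for which every $R_i$ and $O_i$ has rank $n$. Conventions have $k$ states at every phase, and $\mathsf P(k)$ is defined as before.

**Theorem 6.** *For systems of period $\ell$, we have $\mathsf P(k)=1$ if $k\ge n\ell r$, and $\mathsf P(k)\le\frac12$ otherwise.*

## 6 Concluding Remarks and Future Directions

Ground truth weights can be learned from a single trajectory for time-invariant, periodic and Markov jump systems. In each case, the state must be enlarged to the size given in Table 1.

Two questions remain open. Our estimator for jump systems uses exponentially many Markov parameters, and we make no efficiency claim for it. We also have not determined the exact real threshold for $s\ge2$, or the exact real value of $\mathsf P(k)$ below the threshold.

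## Appendix A: Convergence Analysis

### A.1 Proof of Lemma 1

The matrix $Q=RS$ has full row rank and $O$ has full column rank, so $(HS)^+=Q^+O^+$. The weights are therefore $(Q^+A_aQ,\ Q^+B,\ CQ,\ D)$. They realize $G$ because $QQ^+=I$. The pseudo-inverse is smooth on matrices of fixed rank. ∎

### A.2 Estimating the Markov Parameters

An entry $\theta$ of $\Theta$ is specified by an output coordinate, an input coordinate, a lag $l$, and a pattern of modes $(\omega_{t-l},\dots,\omega_t)$. At the $i$th time $t$ at which this pattern occurs, let $X_i$ be the product of the chosen coordinates of $y_t$ and $u_{t-l}$.

Condition on the modes. Then $\mathbb EX_i=\theta$. Let $g$ be the standard Gaussian vector that lists the $u_t$ and $\zeta_t/\sigma$. For any coefficients $b_i$,

$$\sum_i b_iX_i=g^\top Y^\top\operatorname{diag}(b)\,Ug,$$

where $U$ selects distinct coordinates and $\|Y\|_2$ is at most the gain $\gamma$ from $g$ to the output. Hence

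$$\operatorname{Var}\Big(\sum_i b_iX_i\Big)\le2\gamma^2\|b\|_2^2. \tag{4}$$

For $s=1$, the gain is at most the $\gamma$ of Theorem 1. For general $s$, stability bounds it uniformly over mode sequences and over a compact class $\mathcal K$.

Each pattern occurs a number of times proportional to $N$, with probability tending to one. Averaging the $X_i$ therefore estimates $\Theta$ with error $\mathcal O(N^{-1/2})$ in probability, uniformly on $\mathcal K$. Let $\hat G$ be a nearest point of $\mathcal K$ to this estimate; its error is at most twice as large. For $s=1$, all moments of a Gaussian quadratic form are comparable, so for every $q\ge1$,

$$\sup_{G\in\mathcal K}\mathbb E\|\Theta(\hat G)-\Theta(G)\|_F^q=\mathcal O(N^{-q/2}). \tag{5}$$

### A.3 Proof of Theorem 1

Unroll the recursion. The error $\Delta=\hat\Theta_\tau-\Theta$ has mean $(1-\eta)^\tau(\hat\Theta_0-\Theta)$. Its entries fluctuate as in (4), with $b_i=\eta(1-\eta)^{\tau-i}$ and $\|b\|_2^2\le\eta$. Summing over the $mp(2n+1)$ entries bounds $\mathbb E\|\Delta\|_F^2$ by the bracket. For $\eta_\tau=1/\tau$, the mean is zero and $b_i=1/\tau$.

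The odd function $\varphi$ is bounded by $1/\alpha$ and is $\alpha^{-2}$-Lipschitz. For symmetric $X,Y$ with orthonormal eigenpairs $(\lambda_i,e_i)$ and $(\mu_j,f_j)$,

$$\|\varphi(X)-\varphi(Y)\|_F^2=\sum_{i,j}(\varphi(\lambda_i)-\varphi(\mu_j))^2\langle e_i,f_j\rangle^2\le\alpha^{-4}\|X-Y\|_F^2. \tag{6}$$

Apply this to the symmetric dilations of $\hat H$ and $H$. Since $H^{+\alpha}=H^+$, and each Markov parameter occurs at most $n$ times in $H$,

$$\|\hat H^{+\alpha}-H^+\|_F\le\alpha^{-2}\sqrt n\,\|\Delta\|_F.$$

Using $\|H_1\|_2\le\gamma$ and $\alpha\le\gamma$, we obtain

$$\|\hat H^{+\alpha}\hat H_1-H^+H_1\|_F\le\Big(\frac1\alpha+\frac\gamma{\alpha^2}\Big)\sqrt n\,\|\Delta\|_F\le\frac{2\gamma\sqrt n}{\alpha^2}\|\Delta\|_F .$$

The same bound holds for the input matrix. The squared errors in the last two matrices sum to at most $\|\Delta\|_F^2$. Adding the three contributions proves the theorem. ∎

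## Appendix B: Lower Bounds for Continuous Learners

The *state bundle* $E$ is the vector bundle of rank $n$ over $\mathcal M$ with fiber $(\ker H)^\perp$. We also write $E$ for its pullback to a family of systems. A bundle *embeds in $\mathbb R^k$* if it is isomorphic to a subbundle of the trivial bundle of rank $k$. Standard facts on characteristic classes are in [23].

**Lemma 2.** *Let $z\mapsto G(z)\in\mathcal M$ be continuous. Let $z\mapsto\hat W(z)$ be continuous weights with $k$ states, whose Hankel matrix satisfies $\|\hat H-H\|_2<\sigma_n(H)$ everywhere. Then $E$ embeds in $\mathbb R^k$.*

*Proof.* Write $\hat H=\hat O\hat R$, using the same words as in $H$. If $x\ne0$ lies in a fiber of $E$, then $\|\hat Hx\|_2\ge(\sigma_n(H)-\|\hat H-H\|_2)\|x\|_2>0$. So $x\mapsto\hat Rx\in\mathbb R^k$ is injective on each fiber. ∎

We identify $E$ as follows. Suppose that minimal realizations are parameterized by a compact space $X$, on which a compact group $\Gamma$ acts freely by orthogonal changes of basis. Then $R(g\xi)=gR(\xi)$. Hence $(\xi,x)\mapsto R(\xi)^\top x$ identifies $E$ over $X/\Gamma$ with $(X\times\mathbb R^n)/\Gamma$.

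**Lemma 3.** *Let $L_i$ be the tautological line bundle of the $i$th factor of $\prod_{i=1}^n\mathbb{RP}^{d_i}$. If $\bigoplus_iL_i$ embeds in $\mathbb R^k$, then $k\ge n+\sum_id_i$.*

*Proof.* The complement has rank $k-n$. Its total Stiefel–Whitney class is $\prod_i(1+x_i)^{-1}$ in $\mathbb F_2[x_1,\dots,x_n]/(x_i^{d_i+1})$. The component of degree $\sum_id_i$ is $\prod_ix_i^{d_i}\ne0$. Stiefel–Whitney classes vanish above the rank. ∎

### B.1 Proof of Theorem 2

The $i$th factor in (3) is realized with one state by the orthogonal system matrix

$$\begin{bmatrix}0&v_i^\top\\ v_i&I-v_iv_i^\top\end{bmatrix}.$$

The cascade has an orthogonal system matrix and a strictly triangular $A$. Thus $RR^\top=I-A^n(A^n)^\top=I$, and likewise $O^\top O=I$. So $\sigma_n(H)=1$.

Replacing $v_i$ by $-v_i$ only changes the sign of the $i$th state. The family is therefore parameterized by $(\mathbb{RP}^{r-1})^n$, with $E=\bigoplus_iL_i$. If $\|\hat H-H\|_2<1$ everywhere, Lemmas 2 and 3 give $k\ge nr$. Finally, the $\mathcal H_\infty$ norm dominates the norm of every Hankel matrix. ∎

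### B.2 Proof of Corollary 1

The loss is smooth and nonnegative, so the flow exists for all times and depends continuously on $G$. Let $\mathcal F_t$ be the set of targets with loss at least $1/n$ at time $t$. These sets are compact and decrease in $t$. Since $\|\hat H-H\|_F^2$ is at most $n$ times the loss, Theorem 2 shows that each is nonempty. Their intersection is therefore nonempty. ∎

## Appendix C: Proof of Theorem 3

Put $M=sr$, $c=s-1$ and

$$d=K-n=n(M-1)+c\binom n2 .$$

### C.1 Constructing Conventions

Assume $m\le p$, so that $B$ has $M$ columns.

**Lemma 4.** *Suppose that $J(k-n+1)>d$. There are smooth matrix functions $S_1,\dots,S_J$ on $\mathcal M$, each with $k$ columns, such that at every $G$ some $HS_i(G)$ has rank $n$.*

*Proof.* Let $\mathcal T$ be the set of tuples $(A_1,\dots,A_s,B)$ with strictly lower triangular $A_a$ and

$$\sum_aA_aA_a^\top+BB^\top=I. \tag{7}$$

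Row $i$ of $[A_1\ \cdots\ A_s\ B]$ has $M+s(i-1)$ free entries. It is a unit vector orthogonal to the previous $i-1$ rows, which are supported on those entries. Hence

$$\dim\mathcal T=\sum_{i=1}^n\big(M+c(i-1)-1\big)=d.$$

Iterating (7) gives $RR^\top=I$ on $\mathcal T$. So at each point of $\mathcal T$, the matrices $S$ with $\operatorname{rank}(RS)<n$ have codimension $k-n+1$. Counting semialgebraic dimensions, we can fix constant matrices $S_1^0,\dots,S_J^0$ such that at every point of $\mathcal T$ some $RS_i^0$ has rank $n$.

Let $\Lambda_\delta$ multiply the block indexed by $w$ by $\delta^{|w|}$. Then $R\Lambda_\delta$ is the matrix $R$ of the tuple $(\delta A,B)$. We claim that every $G\in\mathcal M$ has a neighborhood on which, for all sufficiently small $\delta>0$, some $R\Lambda_\delta S_i^0$ has rank $n$.

Suppose not. Take counterexamples $G_l\to G$ and $\delta_l\to0$, with bounded minimal realizations. For large $l$, the Gramian $\sum_w\delta_l^{2|w|}A_wBB^\top A_w^\top$ of $G_l$ converges and is positive definite. Change basis to make it the identity. The transformed tuples $(\delta_lA,B)$ satisfy (7), so a subsequence converges.

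The trace of every nonempty word in $\delta_lA$ is independent of the basis and tends to zero. In the limit, every nonempty word is therefore nilpotent. By Levitzki's theorem, a semigroup of nilpotent matrices is simultaneously strictly triangularizable. So the limit is orthogonally similar to a point of $\mathcal T$. Some $RS_i^0$ has rank $n$ there, and hence also for large $l$. This contradiction proves the claim.

A partition of unity now gives a smooth, positive and sufficiently small function $\delta(G)$. Take $S_i(G)=\Lambda_{\delta(G)}S_i^0$. ∎

**Proof of (a).** Apply Lemma 4 with $J=\lceil(d+1)/(k-n+1)\rceil$. Let $i(G)$ maximize $\sigma_n(HS_i(G))$, and define $W(G)=\Phi(G,S_{i(G)}(G))$. On a compact class this maximum is bounded away from zero.

The estimator computes $\hat G$ as in A.2, draws $i$ uniformly from $\{1,\dots,J\}$, and returns $\Phi(\hat G,S_i(\hat G))$. With probability $1/J$ it draws $i(G)$. In that case, smoothness makes its error $\mathcal O(N^{-1/2})$ in probability, uniformly on the class. If $k\ge K$, then $J=1$ and $W$ is smooth. ∎

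### C.2 From Estimators to Embeddings

The next lemma requires no continuity of the convention or the estimator.

**Lemma 5.** *Let a compact manifold $Z$ map continuously to $\mathcal M$, and suppose that $\mathsf P(k)>1/(J+1)$ with $J\ge1$. Then $Z$ is a union of open sets $Z_1,\dots,Z_J$ such that $E$ embeds in $\mathbb R^k$ over a $j$-sheeted covering of $Z_j$. In particular, if $\mathsf P(k)>\frac12$, then $E$ embeds in $\mathbb R^k$ over $Z$.*

*Proof.* Fix a convention $W$ and $p_0>1/(J+1)$ such that, for every $\epsilon$, some estimator succeeds on all of $Z$ with probability at least $p_0$. For fixed $N$, the law of the data is continuous in $z$ in total variation, because $\sigma>0$.

*Step 1: $W$ is bounded on $Z$.* Use the estimator for $\epsilon=1$. Given $z_0$, choose a ball that contains its output with probability greater than $1-p_0$ for all $z$ near $z_0$. For those $z$, the point $W(z)$ lies within distance one of this ball. Compactness gives the bound.

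*Step 2: short lists.* Let $\beta=\min_Z\sigma_n(H)$. By Step 1, there is $\rho_1>0$ such that weights within $\rho_1$ of $W(z)$ have Hankel matrix within $\beta/2$ of $H(z)$. Put $\rho_j=10^{1-j}\rho_1$, and use the estimator for $\epsilon=\rho_{J+1}/2$.

Choose finitely many points $z_\lambda$, with weights $w_\lambda=W(z_\lambda)$, and open neighborhoods $U_\lambda$ covering $Z$, such that for $z\in U_\lambda$,

$$\|H(z)-H(z_\lambda)\|_2<\frac\beta2,\qquad \Pr\nolimits_z\big(\|\hat W-w_\lambda\|_F\le\epsilon\big)>\frac1{J+1}.$$

Let $\phi_\lambda$ be a subordinate partition of unity. For a nonempty index set $I$, put

$$V_I=\Big\{z:\ \min_{\lambda\in I}\phi_\lambda(z)>\max_{\lambda\notin I}\phi_\lambda(z)\Big\},$$

where an empty maximum is zero. These open sets cover $Z$, and $V_I\subset U_\lambda$ for all $\lambda\in I$. If two of them meet, their index sets are nested.

Consider only sets $I$ with $V_I\neq\emptyset$. The list $\{w_\lambda:\lambda\in I\}$ has no $J+1$ points at mutual distances greater than $\rho_{J+1}$. Such points would give $J+1$ disjoint events, each of probability greater than $1/(J+1)$.

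*Step 3: clusters.* Let $j(I)$ be the largest $j\le J$ for which the list has $j$ points at mutual distances greater than $\rho_j$. Every point of the list lies within $\rho_{j+1}$ of one of these $j$ points. So the list splits uniquely into $j$ clusters of diameter at most $\rho_j/5$, separated by more than $4\rho_j/5$. If $I\subset I'$ and $j(I)=j(I')$, inclusion gives a bijection between their clusters.

Put $Z_j=\bigcup_{j(I)=j}V_I$. Glue the spaces $V_I\times\{\text{clusters of }I\}$ by these bijections. They are compatible, because the index sets present at any point form a chain. The result is a $j$-sheeted covering of $Z_j$.

*Step 4: continuous weights.* On this covering, average the centroids of the corresponding clusters, using a partition of unity on $Z_j$ subordinate to these $V_I$. The average is continuous. Above a point $z$, it lies in the convex hull of a cluster of the largest index set in the chain. It is therefore within $\rho_1$ of some $w_\lambda$ with $z\in U_\lambda$. Its Hankel matrix is at distance less than $\beta$ from $H(z)$, and Lemma 2 applies. ∎

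**Proof of (b).** Apply Lemma 5 with $J=1$ to the family (3), and then apply Lemma 3. ∎

Pullback to a finite covering is injective on rational cohomology. Also, a class that vanishes on each of $J$ open sets covering a space has zero $J$th power. Lemma 5 thus gives the following criterion.

> **Criterion.** Let $\chi$ be a rational characteristic class of bundles of rank $n$ that vanishes whenever the bundle embeds in $\mathbb R^k$. If $\chi(E)^J\ne0$ on $Z$, then $\mathsf P(k)\le1/(J+1)$.

### C.3 A Hard Family

Let $\nu=\lfloor n/2\rfloor$, and view $\mathbb R^{2\nu}$ as $\nu$ copies of the complex plane. Let $A_1$ multiply plane $i$ by $\lambda_i$, where the $\lambda_i$ are distinct points of modulus $1/2$ in the open upper half-plane. For each $i$, choose a unit vector

$$\xi_i=\big(b_i,\ (\alpha_{ij}^a,\beta_{ij}^a)_{j<i,\ 2\le a\le s}\big)\in\mathbb C^{M+2c(i-1)}.$$

These vectors define the remaining weights:

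- The component of $B$ into plane $i$ is the map $u\mapsto b_i^\top u$ on $\mathbb R^M$.
- For $a\ge2$, the matrix $A_a$ is symmetric with zero diagonal blocks. Its block from plane $j$ to plane $i>j$ is $x\mapsto(\alpha_{ij}^ax+\beta_{ij}^a\bar x)/(4n)$.
- We set $C=B^\top$ and $D=0$, and pad unused inputs and outputs with zeros.

If $n$ is odd, append one decoupled state. On it, $A_1=1/4$, the other $A_a$ vanish, and the row of $B$ and column of $C$ are fixed unit vectors.

All $A_a$ are strict contractions, so the system is stable. The reachable subspace is invariant under $A_1$, so it is a sum of coordinate planes and the extra state, if present. If it contains the planes $j<i$, then $\xi_i\ne0$ forces it to contain plane $i$. The same argument applies to the transposed system. Hence the realization is minimal.

Rotating plane $i$ by $g_i\in S^1$, for every $i$, acts by

$$b_i\mapsto g_ib_i,\qquad\alpha_{ij}^a\mapsto g_i\bar g_j\alpha_{ij}^a,\qquad\beta_{ij}^a\mapsto g_ig_j\beta_{ij}^a .$$

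This torus action on the product of spheres is free. Let $Z$ be the quotient, and let $L_i$ be the complex line bundle associated with $g_i$. Then $E=\bigoplus_iL_i$, plus a trivial real line if $n$ is odd.

The space $Z$ is a tower of complex projective bundles. Its $i$th stage projectivizes $\mathbb C^M\oplus\bigoplus_{j<i}(L_j\oplus\bar L_j)^{\oplus c}$. With $x_i=c_1(L_i)$, the projective bundle theorem gives

$$H^*(Z;\mathbb Z)=\mathbb Z[x_1,\dots,x_\nu]\Big/\Big(x_i^M\prod_{j<i}(x_i^2-x_j^2)^c\Big)_{i\le\nu}. \tag{8}$$

### C.4 An Algebraic Lemma

For an integer $a\ge1$, define

$$\mathcal R(\nu,a)=\mathbb Z[t_1,\dots,t_\nu]\Big/\Big(t_i^a\prod_{j<i}(t_i-t_j)^c\Big)_{i\le\nu},\qquad e=\nu(a-1)+c\binom\nu2 .$$

The $i$th relation is monic in $t_i$. So the monomials $\prod_it_i^{e_i}$ with $e_i<a+c(i-1)$ form a basis, and the top degree is $e$. Let $\mathsf h_i$ be the sum of all monomials of degree $i$.

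For a polynomial $f$, let $\mathcal I(f)$ be the constant term of

$$f\cdot\prod_it_i^{1-a}\prod_{j<i}(t_i-t_j)^{-c},$$

where each factor is expanded in powers of $t_j/t_i$.

**Lemma 6.** *The functional $\mathcal I$ descends to an integer-valued functional on $\mathcal R(\nu,a)$ that vanishes outside degree $e$. If $iJ\le e$, then $\mathsf h_i^J\ne0$ in $\mathcal R(\nu,a)\otimes\mathbb Q$.*

*Proof.* If $f$ is a multiple of the $l$th relation, the series contains only positive powers of $t_l$. So $\mathcal I(f)=0$. The statement about degrees follows from homogeneity.

All expansion coefficients are nonnegative integers. Hence $\mathcal I$ is nonnegative on monomials, and it equals one on the top basis monomial. Every monomial of degree $e$ has a positive coefficient in $\mathsf h_i^J\mathsf h_{e-iJ}$. Therefore $\mathcal I(\mathsf h_i^J\mathsf h_{e-iJ})>0$. ∎

**Proof of (c).** Take $a=\lceil M/2\rceil$. The substitution $t_l=x_l^2$ maps $\mathcal R(\nu,a)$ to the ring (8). It is injective, because it sends basis monomials to distinct basis monomials.

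The total Pontryagin class of $E$ is $\prod_l(1+t_l)$. The component of degree $i$ of its inverse is $\pm\mathsf h_i$. A complement of rank $k-n$ has no Pontryagin class in degree $i=\lfloor(k-n)/2\rfloor+1$. Lemma 6 and the criterion give

$$\mathsf P(k)\le\frac1{\lfloor e/i\rfloor+1}\le\frac{k-n+1}{e+1}.$$

It remains to check that $d\le15e$. For $n\ge4$, we have $n\le5\nu/2$ and $\binom n2\le10\binom\nu2$. If $M\ge3$, then $M-1\le3(a-1)$, so $d\le10e$. Otherwise $M=2$ and $c=1$, and then $d/e=n(n+1)/(\nu(\nu-1))\le15$. ∎

**Proof of (d).** Lemmas 1, 2 and 5 and the estimator of A.2 hold over $\mathbb C$, with adjoints in place of transposes.

In Lemma 4, the set $\mathcal T$ now has real dimension $2d+n$. The diagonal unitary matrices act freely on it and preserve the ranks in question, so the quotient has real dimension $2d$. Each rank deficiency has real codimension $2(k-n+1)$. Thus Lemma 4 and part (a) hold unchanged.

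For the upper bound, use the family of C.3 with $n$ complex states, without the coordinates $\beta_{ij}^a$. Take $A_a$ Hermitian for $a\ge2$, and $C=B^*$. The same argument proves minimality. The $i$th stage of the tower now projectivizes $\mathbb C^M\oplus\bigoplus_{j<i}\bar L_j^{\oplus c}$. Its cohomology ring is $\mathcal R(n,M)$ with $t_i=c_1(L_i)$, and the top degree is $d$.

If $E$ embeds in $\mathbb C^k$, the Chern class $\pm\mathsf h_{k-n+1}$ of its complement vanishes. Lemma 6 and the criterion give

$$\mathsf P(k)\le\Big(\Big\lfloor\frac d{k-n+1}\Big\rfloor+1\Big)^{-1}=\Big\lceil\frac{d+1}{k-n+1}\Big\rceil^{-1}.\qquad∎$$

## Appendix D: Proof of Theorem 4

Put $j=k-n+1$, so that $j\le n(r-1)$.

**Part (a).** Restrict (3) to $Y=\prod_i\mathbb{RP}^{d_i}$, where $d_i\le r-1$ and $\sum_id_i=j$. This gives a smooth map $f_0:Y\to\mathcal M$. By Lemma 3, its state bundle does not embed in $\mathbb R^k$.

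Choose finitely many compactly supported vector fields $X_l$ that span the tangent spaces of $\mathcal M$ along $f_0(Y)$. Let $f_\xi$ be $f_0$ followed by the time-one flow of $\sum_l\xi_lX_l$, with $\xi$ uniform in a small ball. For each $y$, the map $\xi\mapsto f_\xi(y)$ is a submersion. By compactness, the law of $f_\xi(y)$ is at most a constant multiple of $\pi$, uniformly in $y$. Each $f_\xi$ is homotopic to $f_0$, so it has an isomorphic state bundle.

The Kullback–Leibler divergence between the data from $G$ and from $G'$ is at most $N\|G-G'\|_{\mathcal H_2}^2/(2\sigma^2)$. By Pinsker's inequality, the total variation distance between the data from $f_\xi(y)$ and $f_\xi(y')$ is $\mathcal O(\sqrt N\operatorname{dist}(y,y'))$.

Cover $Y$ by $\mathcal O(\delta^{-j})$ open balls of radius $\delta=\kappa_0N^{-1/2}$, with centers $y_\lambda$. Take $\kappa_0$ and $\epsilon$ small. We claim that, for every $\xi$, the estimator fails with probability at least $1/3$ at some $f_\xi(y_\lambda)$.

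Suppose not. Centers of intersecting balls give data within total variation $1/3$. Their success events must then intersect, so their ground truth weights differ by at most $2\epsilon$. Average these weights with a partition of unity. The result is continuous on $Y$, and at every point it is within $2\epsilon$ of the ground truth at a center at distance at most $\delta$. Since $W$ is bounded, Lemma 2 applies when $\epsilon$ and $\kappa_0$ are small. This contradicts the choice of $Y$.

Sum the failure probabilities over $\lambda$ and average over $\xi$. This gives $1/3\le\mathcal O(\delta^{-j})\Pr(\text{failure})$, as required.

**Part (b).** Let $\Pi=H^+H$ be the projection onto the fiber of $E$, and let $(A^\circ,B^\circ,C^\circ,D)=\Phi(G,I)$. Fix $S\in\mathbb R^{k\times nm}$, and put $\beta(G)=\sigma_n(S\Pi)$.

If $\beta(G)>0$, let $U$ be the partial isometry in the polar decomposition of $S\Pi$. Otherwise choose, measurably, any $U\in\mathbb R^{k\times nm}$ with $U^\top U=\Pi$. In both cases

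$$W(G)=(UA^\circ U^\top,\ UB^\circ,\ C^\circ U^\top,\ D)$$

realizes $G$, and $W$ is bounded on the support of $\pi$.

Return $W(\hat G)$, with $\hat G$ as in A.2 for this support. The argument of (6), applied to $x/\max(|x|,b)$, shows that $U$ is $1/b$-Lipschitz in $S\Pi$ on the set where $\beta\ge b$. Failure therefore requires $\|\Theta(\hat G)-\Theta(G)\|_F\ge\kappa_\epsilon\beta(G)$ for some constant $\kappa_\epsilon>0$. By (5) with $q=j+1$, the failure probability at $G$ is

$$\mathcal O\big(\min\{1,(\sqrt N\beta(G))^{-j-1}\}\big). \tag{9}$$

By parametric transversality, choose $S$ so that zero is a regular value of $(G,x)\mapsto Sx$ on the unit sphere bundle of $E$. The zero set is a manifold of dimension $\dim\mathcal M+n-1-k=\dim\mathcal M-j$.

Within the support of $\pi$, every $G$ with $\beta(G)\le b$ lies within $\mathcal O(b)$ of the projection of a fixed compact part of this zero set, for all small $b$. Hence $\pi(\beta\le b)=\mathcal O(b^j)$. Integrating (9) gives $\mathcal O(N^{-j/2})$. ∎

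## Appendix E: Markov Jump and Periodic Systems

### E.1 Proof of Theorem 5

Let $a=\lfloor M/2\rfloor\ge1$, and use the family of C.3 with $2a$ in place of $M$. Suppose that $\mathsf P(k)>\frac12$, or that a continuous convention exists. By Lemma 5 or Lemma 2, the real bundle underlying $F=\bigoplus_{i\le\nu}L_i$ embeds in $\mathbb R^k$ over $Z$. By polar decomposition, we may take the embedding to be isometric.

*Step 1: a divisibility relation.* We use two facts from [25]. The Clifford algebra of $\mathbb R^k$ has a complex module of dimension $2^q$, where $q=\lfloor k/2\rfloor$. The complexified Clifford bundle of a Hermitian bundle $F$ is $\operatorname{End}(\Lambda^*_{\mathbb C}F)$.

The trivial bundle of rank $2^q$ is thus a module over $\operatorname{End}(\Lambda^*_{\mathbb C}F)$. It is therefore the tensor product of $\Lambda_{\mathbb C}^*F$ with another bundle. Writing $z_i=[L_i]$ in complex K-theory,

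$$f\cdot\prod_i(1+z_i)=2^q\quad\text{for some }f\in K^0(Z). \tag{10}$$

*Step 2: reduction to $\mathcal R(\nu,a)$.* By the projective bundle theorem [24], $K^0(Z)$ is the quotient of $\mathbb Z[z_1^{\pm1},\dots,z_\nu^{\pm1}]$ by the relations

$$(1-z_i)^{2a}\prod_{j<i}\big((1-z_i/z_j)(1-z_iz_j)\big)^c=0 .$$

Put $t_i=2-z_i-z_i^{-1}$. Then

$$(1-z_i)^2=-z_it_i,\qquad(1-z_i/z_j)(1-z_iz_j)=z_i(t_j-t_i),\qquad(1+z_i)(1+z_i^{-1})=4-t_i .$$

So the relations agree, up to units, with those of $\mathcal R(\nu,a)$. It follows that $K^0(Z)$ is free over $\mathcal R(\nu,a)$, with basis $\prod_iz_i^{-\varepsilon_i}$ for $\varepsilon\in\{0,1\}^\nu$.

Multiply (10) by $\prod_i(1+z_i^{-1})$, and take the coefficient of the basis element $1$. This gives $f_0\prod_i(4-t_i)=2^q$ for some $f_0\in\mathcal R(\nu,a)$. Over $\mathbb Q$, we therefore have $f_0=2^q\sum_i\mathsf h_i/4^{\nu+i}$.

Put $\mu=\mathcal I(\mathsf h_e)$, which is positive. By Lemma 6, $\mathcal I(f_0)=2^q\mu/4^{\nu+e}$ is an integer. With $\operatorname{val}$ denoting the 2-adic valuation,

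$$k\ge2q\ge4(\nu+e)-2\operatorname{val}(\mu)=4\nu a+2c\nu(\nu-1)-2\operatorname{val}(\mu). \tag{11}$$

*Step 3: the valuation is small.* The number $\mu$ is the constant term of

$$\prod_i(1-t_i)^{-1}t_i^{1-a}\prod_{j<i}(t_i-t_j)^{-c}.$$

The Morris identity, in Zeilberger's form [26, 27], evaluates it as

$$\mu=\prod_{j=0}^{\nu-1}\frac{\big(a-1+(\nu-1+j)\tfrac c2\big)!\ \big(\tfrac c2\big)!}{\big(a-1+j\tfrac c2\big)!\ \big(j\tfrac c2\big)!\ \big((j+1)\tfrac c2\big)!},\qquad x!=\Gamma(x+1).$$

Put $y=a+\nu c\ge2$. Every argument $x$ in this product satisfies $x+1\le y$. For an integer $x$, Legendre's formula gives $x-\log_2y\le\operatorname{val}(x!)\le x$. For a half-integer $x$, we have $\operatorname{val}(x!/\sqrt\pi)=-x-\frac12$. The factors $\sqrt\pi$ cancel, because $\mu$ is an integer.

Replace each valuation by its main term, $x$ or $-x$. This underestimates $\operatorname{val}(\mu)$ by at most $3\nu\log_2y$. There are two cases.

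- If $c$ is even, the main terms sum to $\sum_j(\nu-1-2j)c/2=0$.
- If $c$ is odd, the factors $(c/2)!$ contribute negatively. Each of the other four families contributes an alternating sum of a monotone sequence in $[0,y]$, which has absolute value at most $y$.

In both cases $\operatorname{val}(\mu)\le4y+3\nu\log_2y$.

*Step 4: conclusion.* Use $\nu\ge(n-1)/2$ and $a\ge(M-1)/2$ in (11) to obtain

$$k\ge K-\mathcal O\big(M+cn+n\log(M+cn)\big).$$

We have $n\le M+cn\le4K/n$ and $n\log(M+cn)\le n\log n+M+cn$. The error term is therefore $\mathcal O(K\log n/n)$, with an absolute constant. ∎

### E.2 Proof of Theorem 6

Put $H_i=O_iR_i$, with phases taken modulo $\ell$. As in Lemma 1, the weights

$$A_i^\circ=H_{i+1}^+(O_{i+1}A_iR_i),\qquad B_i^\circ=H_{i+1}^+(O_{i+1}B_i),\qquad C_i^\circ=C_iR_i$$

equal $(R_{i+1}^+A_iR_i,\ R_{i+1}^+B_i,\ C_iR_i)$. Together with $D_i$, they realize the system with $n\ell m$ states. They are continuous functions of finitely many Markov parameters, which A.2 estimates consistently by averaging within each phase. Transposition and time reversal give $n\ell p$ states, and padding with zeros gives any larger number. Hence $\mathsf P(k)=1$ for $k\ge n\ell r$.

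For the converse, let $A_0$ be diagonal with distinct entries in $(0,1)$, and let $A_i=I$ for $i\ne0$. Choose unit vectors $v_1,\dots,v_n\in\mathbb R^{\ell r}$. Using $r$ inputs and outputs per phase, let $v_j$ be both row $j$ of $[B_0\ \cdots\ B_{\ell-1}]$ and column $j$ of the stacked $C_i$. Set $D_i=0$.

At every phase, the transition matrix over one period is $A_0$. Each of its eigendirections is excited and observed within one period, so all $R_i$ and $O_i$ have rank $n$. Replacing $v_j$ by $-v_j$ changes the sign of state $j$. Thus the bundle $(\ker H_0)^\perp$ over $(\mathbb{RP}^{\ell r-1})^n$ is $\bigoplus_jL_j$.

The proofs of Lemmas 2 and 5 use only the factorization of the Hankel matrix through the state and the continuity of the law of the data. They therefore apply with $H_0$ in place of $H$. If $\mathsf P(k)>\frac12$, Lemma 3 gives $k\ge n\ell r$. ∎
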